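# Sharp Global Error Bounds for Monotone Affine Variational Inequalities with Hyperbolic Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global error bound in terms of the natural residual $r$ is proved for every solvable monotone affine variational inequality whose feasible set is given by finitely many affine constraints in hyperbolicity cones or their duals. Linear, second-order cone and semidefinite constraints are special cases. No constraint qualification, strict complementarity, symmetry or boundedness is assumed. If the cones have degrees $m_i$ and $d=\sum(m_i-1)$, the error at any point $x$ is at most a problem-dependent constant times $(1+\|x\|)\|r(x)\|^{1/(2^{d+1}-1)}$. Mangasarian's bound for polyhedra is the case $d=0$. The result follows from a finer inequality between the residual, the error and the norm. For each choice of degrees, a single convex quadratic problem attains that inequality at all scales, up to a constant factor.

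## 1. Introduction

Let $M$ be a positive semidefinite $n\times n$ matrix, symmetric or not. We study the problem of finding $\bar x\in X$ with

$$(x-\bar x)^T(M\bar x+q)\ge0\quad\forall x\in X:=\{x\in R^n\mid A_ix-b_i\in K_i,\ i\in I\},\tag{1.1}$$

where $I$ is finite, the $A_i$ are linear maps and the $K_i$ are closed convex cones in Euclidean spaces. The solution set $\bar X$ is assumed nonempty. We ask how well the distance to $\bar X$ is controlled by the natural residual

$$r(x):=x-y(x),\qquad y(x):=(x-Mx-q)^+,\tag{1.2}$$

where $(\cdot)^+$ is the projection on $X$.

For polyhedral $X$, Mangasarian [17, Theorem 3.3] showed that solvability alone gives

$$\operatorname{dist}(x,\bar X)\le\alpha(1+\|y(x)\|)\|r(x)\|\quad\forall x\in X.\tag{1.3}$$

When the residual is small the factor $1+\|y(x)\|$ can be dropped, by results of Robinson [23] and Luo and Tseng [16]. Later work on polyhedral problems introduced other residuals [7, 18] and determined when the factor can be dropped everywhere [9, 14].

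For curved sets, Lipschitzian bounds have been obtained under additional hypotheses, such as Slater's condition [2], $R_0$-type conditions [20] or strict complementarity [5]. The closest results free of such hypotheses concern conic *feasibility*. Sturm [25] proved a Hölder bound on bounded sets, with exponent at least $2^{1-m}$, for a matrix inequality of order $m$. Luo and Sturm [15] added second-order cones, and Lourenço [12] treated all symmetric cones. For semidefinite systems, Nishijima, Li and Lourenço [21] estimated how the constant depends on the norm of the point. These results can be applied to the optimality system of (1.1) when the cones are symmetric. However, that system contains each cone twice, so the worst-case count of square roots is doubled.

Here we remove polyhedrality from (1.3), keep solvability as the only regularity assumption, and find the exact worst-case form of the bound. We allow each $K_i$ to be a hyperbolicity cone of degree $m_i\ge1$, or the dual of one. A linear inequality has degree 1, a second-order cone has degree 2, and a matrix inequality of order $m$ has degree $m$. According to the recent preprint [22], which we do not use, some hyperbolicity cones have no semidefinite representation, even with auxiliary variables. Put

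$$d:=\sum_{i\in I}(m_i-1),\qquad p:=2^d,\qquad \varphi(D,R):=\min\Big\{\Big(\frac DR\Big)^{p-1},\ R\Big(\frac DR\Big)^{2p-1}\Big\},\tag{1.4}$$

with $0^0=1$. Our main result, Theorem 3.1, is that for some $c>0$ depending on the problem,

$$\|r(x)\|\ge c\,\varphi\big(\operatorname{dist}(x,\bar X),\,1+\|x\|\big)\quad\forall x\in R^n.\tag{1.5}$$

For $d=0$ this gives back both (1.3) and the local bound of [16, 23] for monotone problems. For every $d$ it gives a bound with the same linear growth factor as (1.3) and with exponent $1/(2^{d+1}-1)$ (Theorem 3.2). Neither term of $\varphi$ can be improved (Theorem 3.3).

As in [17], we pass to a complementarity system and describe its solutions in the manner of Mangasarian and Shiau [19]. We also use Sturm's idea of paying one square root for each step of facial reduction [4]. Two further arguments are needed. Proposition 2.6 shows that a slack and its multiplier share one allowance of $m_i-1$ square roots. The proof of Theorem 2.7 shows that the same allowance also covers the behavior at infinity. Section 3 derives the error bounds and a convergence rate, and Section 4 closes with some remarks.

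Our notation is as follows. Norms are Euclidean, $K^*$ is the dual cone, $\operatorname{lin}K=K\cap-K$, ri denotes relative interior, and $N_X$ is the normal cone. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the variable point or parameter, and $a\asymp b$ if $a\lesssim b\lesssim a$. For a function of small $t>0$,

$$\operatorname{ord}f:=\sup\{a\mid \|f(t)\|=O(t^a)\}.$$

If $f$ is semialgebraic, or analytic at $0$, and does not vanish identically near $0$, then $\|f(t)\|\asymp t^{\operatorname{ord}f}$.

## 2. Preliminary Background: Hyperbolicity Cones and a Conic Complementarity Bound

A homogeneous polynomial $h$ of degree $m$ with $h(e)=1$ is *hyperbolic* in the direction $e$ if, for every $x$, the roots $\lambda_1(x)\ge\dots\ge\lambda_m(x)$ of $\lambda\mapsto h(\lambda e-x)$ are real. These are the *eigenvalues* of $x$, and the number of nonzero ones is its *rank*. The *hyperbolicity cone* $K=\{x\mid\lambda_m(x)\ge0\}$ is closed, convex and semialgebraic, with $e$ in its interior [8]. We regard $h$ as part of the data of $K$ and call $m$ its degree. A cone of degree 0 is the whole space.

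**2.1 Theorem** (Helton and Vinnikov [10]; see [11]) *For any $x,x'$ there are real symmetric $m\times m$ matrices $B,B'$ such that $h(\alpha e+\beta x+\gamma x')=\det(\alpha I+\beta B+\gamma B')$ for all $\alpha,\beta,\gamma$.*

We say that $B,B'$ *represent* $x,x'$. Weyl's inequality $\lambda_j(x+x')\ge\lambda_j(x)+\lambda_m(x')$ follows at once. Elements of $\operatorname{lin}K$ are exactly those of rank 0, and adding one does not change $h$. Hence $K$ is the direct sum of $\operatorname{lin}K$ and the pointed hyperbolicity cone $K\cap(\operatorname{lin}K)^\perp$, which has the same degree.

We also use two elementary facts about a closed convex cone $F$.

* **(A)** A subspace of $\operatorname{span}F$ either meets $\operatorname{ri}F$ or is orthogonal to a nonzero $\xi\in F^*\cap\operatorname{span}F$.
* **(B)** If $v^\circ\in\operatorname{ri}F$, there is a $C$ such that $v+C\operatorname{dist}(v,F)v^\circ\in F$ for all $v\in\operatorname{span}F$.

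The next lemma is a quantitative form of the localization of Atiyah, Bott and Gårding [1]. Iterating it gives iterated tangent cones, as studied in [24].

**2.2 Lemma** *Let $\xi\in K$ have rank $\rho$. There is a hyperbolicity cone $K_\xi\supset K$ of degree $m-\rho$, with direction $e$ and eigenvalues $\lambda'_j$, such that*

$$\lambda_{\rho+j}(x)\le\lambda_j'(x)\quad\forall x,\tag{2.1}$$

$$\operatorname{dist}(u,K_\xi^*)\lesssim(\langle u,\xi\rangle\|u\|)^{1/2}\quad\forall u\in K^*.\tag{2.2}$$

**Proof** For $\rho=0$ take $K_\xi=K$. Otherwise let $h'(x)$ be the coefficient of $T^\rho$ in $h(T\xi+x)$, divided by the product of the positive eigenvalues of $\xi$. If $\Xi,B$ represent $\xi,x$, then $h'(\lambda e-x)$ is the characteristic polynomial of the compression of $B$ to $\ker\Xi$. So $h'$ is hyperbolic, its cone $K_\xi$ contains $K$, and (2.1) is Cauchy interlacing.

Let $x\in K_\xi$ with $\|x\|\le1$, and let $P$ be the projection on the range of $\Xi$. The compression is positive semidefinite and $\|B\|=\max_j|\lambda_j(x)|\lesssim1$. Hence

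$$v^TBv\ge-C\|Pv\|\|v\|,\qquad v^T\Xi v\ge\lambda_\rho(\xi)\|Pv\|^2.$$

It follows that $\xi+\mu x+C'\mu^2e\in K$ for all $\mu\ge0$, with $C'$ independent of $x$. Pairing with $u$ and optimizing over $\mu$ gives $-\langle u,x\rangle\lesssim(\langle u,\xi\rangle\|u\|)^{1/2}$. The supremum of the left side over such $x$ is $\operatorname{dist}(u,K_\xi^*)$. ∎

A *localization* of $K$ is a cone obtained by applying Lemma 2.2 finitely many times, possibly zero. Part (i) of the next lemma is due to Lourenço, Roshchina and Saunderson [13].

**2.3 Lemma** *Within its own linear span,*

*(i) a nonempty face of $K$ is a hyperbolicity cone of degree at most $m$;*

*(ii) a nonempty face of $K^*$ is the dual of a pointed hyperbolicity cone of degree at most $m$.*

**Proof** Call the face $F$.

(i) Let $\xi\in\operatorname{ri}F$ have rank $\rho$, let $x\in\operatorname{span}F$, and let $\Xi,B$ represent $\xi,x$. Since $C\xi\pm x\in K$ for large $C$, the matrix $B$ vanishes on $\ker\Xi$. The $\rho$th elementary symmetric function of the eigenvalues is a polynomial of degree $\rho$. At $\lambda\xi-x$ it equals the determinant of $\lambda\Xi-B$ on the range of $\Xi$. After normalization it is therefore hyperbolic on $\operatorname{span}F$ in the direction $\xi$, with cone $K\cap\operatorname{span}F=F$.

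(ii) Take a localization $K'$ of least degree with $F\subset K'^*$, and let $u^\circ\in\operatorname{ri}F$. If $u^\circ\notin\operatorname{ri}K'^*$, some $\xi\in K'\setminus\operatorname{lin}K'$ is orthogonal to $u^\circ$, and hence to $F$. Then $F\subset(K'_\xi)^*$ by (2.2), contrary to minimality. Thus $\operatorname{ri}K'^*$ meets the face $F$, and so $F=K'^*$. In its span this is the dual of $K'\cap(\operatorname{lin}K')^\perp$. ∎

An *arc* in a closed convex cone $P$ is a convergent series $s(t)=\sum_{j\ge0}s^{[j]}t^j$ that lies in $P$ for small $t\ge0$. For real $a\ge0$ let

$$V_a(s):=\operatorname{span}\{s^{[j]}\mid j\le a\},\qquad T_as(t):=\sum_{j\le a}s^{[j]}t^j.$$

We call $a$ a *singular level* of $s$ if

$$\operatorname{ord}\operatorname{dist}\big(s(t),P\cap V_a(s)\big)\le a.$$

Levels below $\operatorname{ord}s$ are not singular. The zero arc has no singular level, and neither has any arc in $R_+$.

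**2.4 Lemma** *Let $\mathcal C=\{w\mid Lw=0,\ G_jw\in P_j\ \forall j\}$, with finitely many linear maps $L,G_j$ and closed convex cones $P_j$. Let $w(t)$ be analytic at $0$, with each $G_jw$ an arc in $P_j$. If*

$$\operatorname{ord}\operatorname{dist}(w,\mathcal C)\le a<\operatorname{ord}Lw,$$

*then $a$ is a singular level of some $G_jw$.*

**Proof** Suppose not. Put $G=(G_j)$, $F_j=P_j\cap V_a(G_jw)$ and $F=\prod F_j$. Then $\operatorname{dist}(Gw,F)=O(t^{a'})$ for some $a'\in(a,\lfloor a\rfloor+1]$. In particular $GV_a(w)\subset\operatorname{span}F$.

Let $\xi=(\xi_j)\in F^*\cap\operatorname{span}F$ be orthogonal to $GV_a(w)$. The sum of the terms $\langle\xi_j,G_jw\rangle$ is $O(t^{a'})$, and each term is at least $-O(t^{a'})$. So each is $O(t^{a'})$. Thus $\xi_j$ is orthogonal to $V_a(G_jw)\supset\operatorname{span}F_j$, and $\xi=0$.

By (A) there is a $w^\circ\in V_a(w)$ with $Gw^\circ\in\operatorname{ri}F$. Since $L$ vanishes on $V_a(w)$, (B) gives $T_aw+Ct^{a'}w^\circ\in\mathcal C$ for large $C$. Hence $\operatorname{dist}(w,\mathcal C)=O(t^{a'})$, a contradiction. ∎

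We now count singular levels. Let $K$ be a pointed hyperbolicity cone of degree $m\ge1$. For a nonzero arc $s$ in $K$ define

$$\hat s(t):=\int_1^2s(\mu t)\,d\mu,\qquad\omega_f:=\operatorname{ord}s,\qquad f(a):=\#\{j\mid\operatorname{ord}\lambda_j(\hat s)\le a\}.$$

Each $\lambda_j(\hat s)$ is zero or comparable to a power of $t$. Indeed, $\lambda_1\cdots\lambda_j$ is comparable to the $j$th elementary symmetric function, which is analytic in $t$. Pointedness gives $\operatorname{ord}\lambda_1(\hat s)=\omega_f$.

For a nonzero arc $u$ in $K^*$ define $\omega_g:=\operatorname{ord}u$ and

$$g(b):=\min\{\deg K'\mid K'\text{ a localization of }K,\ \operatorname{ord}\operatorname{dist}(u,K'^*)>(b+\omega_g)/2\}.$$

The functions $f$ and $g$ are nondecreasing. They take values in $\{1,\dots,m\}$ on $[\omega_f,\infty)$ and $[\omega_g,\infty)$ respectively. Call $a$ a *step* of $f$ if $a>\omega_f$ and $f(2a-\omega_f)>f(a)$. Steps of $g$ are defined in the same way, using $\omega_g$.

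**2.5 Lemma** *(i) Every singular level of $s$ is a step of $f$, and every singular level of $u$ is a step of $g$.*

*(ii) Suppose that*

$$\langle s^{[i]},u^{[j]}\rangle=0\quad\text{whenever }i+j<N.\tag{2.3}$$

*Let $a\ge\omega_f$, $b\ge\omega_g$ and $f(a)+g(b)>m$. If $a$ is not a step of $f$, or $b$ is not a step of $g$, then $N\le a+b$.*

**Proof** *The primal side.* Let $a\ge\omega_f$ not be a step of $f$, and put $\rho=f(a)$. We first show that every $x\in V_a(s)$ has rank at most $\rho$.

Fix an integer $Q>2a$. For $i\le a$ choose a polynomial $\pi_i$ with $\int_1^2\pi_i(\mu)\mu^jd\mu=\delta_{ij}$ for $0\le j<Q$. Then

$$t^is^{[i]}=\int_1^2\pi_i(\mu)s(\mu t)\,d\mu+O(t^Q).$$

The $\pi_i$ are bounded on $[1,2]$, so for some $C$ and all small $t$,

$$C(\hat s(t)+t^Qe)\pm t^ax\in K.$$

Represent $\hat s(t),x$ by $\operatorname{diag}(\lambda_j(\hat s))$ and $B(t)$, after an orthogonal change of basis. Then

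$$|B_{jk}(t)|\le Ct^{-a}(\lambda_j(\hat s)+t^Q)^{1/2}(\lambda_k(\hat s)+t^Q)^{1/2}.$$

The first bracket is $O(t^{\omega_f})$. For $k>\rho$ the second is $o(t^{2a-\omega_f})$, since $a$ is not a step. Thus $B(t)$ is within $o(1)$ of a matrix of rank at most $\rho$. Its eigenvalues are those of $x$ and do not depend on $t$, so $\operatorname{rank}x\le\rho$.

Consequently, an element of $V_a(s)$ with $\lambda_\rho>0$ belongs to $K$. We have $\lambda_\rho(\hat s)\gtrsim t^a$. By Weyl's inequality, $s^\circ:=T_a\hat s(t_0)$ therefore lies in $K\cap V_a(s)$ and has rank $\rho$, for small fixed $t_0$. For the same reason,

$$T_as+Ct^{\lfloor a\rfloor+1}s^\circ\in K\cap V_a(s)$$

for large $C$. So $a$ is not singular.

If (2.3) holds and $a+b<N$, then $\operatorname{ord}\langle u,s^\circ\rangle>b$. By (2.2), the cone $K_{s^\circ}$ qualifies in the definition of $g(b)$. Hence $g(b)\le m-f(a)$.

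*The dual side.* Let $b\ge\omega_g$ not be a step of $g$, and put $\rho=g(b)=g(2b-\omega_g)$. There is a localization $K'$ of degree $\rho$ with $\operatorname{ord}\operatorname{dist}(u,K'^*)>b$. In particular $V_b(u)\subset\operatorname{span}K'^*$.

Suppose that $V_b(u)$ misses $\operatorname{ri}K'^*$. By (A), some $\xi\in K'\setminus\operatorname{lin}K'$ has $\operatorname{ord}\langle u,\xi\rangle>b$. Applying (2.2) to the projection of $u$ on $K'^*$ gives

$$\operatorname{ord}\operatorname{dist}(u,(K'_\xi)^*)>(b+\omega_g)/2.$$

Then $g(b)<\rho$, which is false. So there is a $u^\circ\in V_b(u)\cap\operatorname{ri}K'^*$. Since $K'^*\subset K^*$, applying (B) to $T_bu$ shows that $b$ is not singular.

If (2.3) holds and $a+b<N$, then $\operatorname{ord}\langle\hat s,u^\circ\rangle>a$. The sum of the eigenvalues $\lambda'_j$ of $K'$ is a linear functional in $K'^*$. As $u^\circ\in\operatorname{ri}K'^*$, this functional is bounded on $K'$ by a multiple of $u^\circ$. Repeated use of (2.1) now gives

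$$\lambda_{m-\rho+1}(\hat s)\le\lambda_1'(\hat s)\lesssim\langle\hat s,u^\circ\rangle.$$

Hence $f(a)\le m-g(b)$. ∎

**2.6 Proposition** *Let $K$ be a pointed hyperbolicity cone of degree $m\ge1$, and let $s,u$ be arcs in $K,K^*$ satisfying (2.3). Suppose that each of $\ell_1,\dots,\ell_m$ is a singular level of $s$ or of $u$, and that $\ell_{k+1}\ge2\ell_k$. Then*

$$N\le(2-2^{1-m})\ell_m.$$

**Proof** By Lemma 2.5(i), each $\ell_k$ is a step of $f$ or of $g$, where a zero arc contributes none. Put $\ell_0=0$. The doubling condition gives the following counting rule, and its analogue for $g$:

$$\text{if $j$ of }\ell_1,\dots,\ell_k\text{ are steps of }f,\text{ then }f(a)\ge j+1\text{ for }a\ge\max\{\omega_f,2\ell_k-\omega_f\}.$$

Thus neither function has all $m$ levels as steps. In particular $m\ge2$ and both arcs are nonzero. From here on we use only properties that are symmetric in $f$ and $g$.

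Let $k\in\{0,\dots,m-1\}$ be the largest index for which $\ell_k$ is not a step of both functions. By symmetry assume that it is not a step of $f$. Then $\ell_i$ is a step of $g$ for $\max\{k,1\}\le i\le m-1$. Put

$$a=\max\{\ell_k,\omega_f\},\qquad b=2\ell_{m-1}-\omega_g.$$

The number $a$ is not a step of $f$. Each of $\ell_1,\dots,\ell_{m-1}$ is counted by the rule in $f(a)$ or in $g(b)$, so $f(a)+g(b)\ge m+1$. By Lemma 2.5(ii), $N\le a+b$. If $\omega_f\le\ell_{m-1}$, this gives $N\le3\ell_{m-1}\le\frac32\ell_m$, which suffices.

Now let $\omega_f>\ell_{m-1}$. Then $\ell_1,\dots,\ell_{m-1}$ are all steps of $g$, so $\ell_m$ is a step of $f$. With $\epsilon:=\ell_m-\omega_f>0$, the inequality $N\le a+b$ gives

$$N\le2\ell_m-\epsilon-\omega_g.\tag{2.4}$$

We may therefore assume that $\epsilon<\Delta:=2^{1-m}\ell_m$.

Let $j\ge1$ be least such that $a':=\omega_f+2^j\epsilon$ is not a step of $f$. Then $f(a')\ge j+1$, so $j\le m-1$. Put $b'=\omega_g$ if $j=m-1$, and $b'=\ell_{m-j}$ otherwise. In both cases $g(b')\ge m-j$, and Lemma 2.5(ii) gives

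$$N\le a'+b'=\ell_m+(2^j-1)\epsilon+b'.\tag{2.5}$$

Also $b'-\omega_g\le\ell_m-2^j\Delta$. Indeed, both sides vanish if $j=m-1$, and otherwise $b'$ and $2^j\Delta$ are each at most $\ell_m/2$. Adding (2.4) and (2.5),

$$2N\le3\ell_m+(2^j-2)\Delta+\ell_m-2^j\Delta=4\ell_m-2\Delta.\qquad∎$$

We turn to the complementarity system. From now on $K=\prod K_i$, $A=(A_i)$ and $b=(b_i)$. For $z=(x,u)$ let

$$s(z):=Ax-b,\qquad v(z):=Mx+q-A^Tu,$$

$$\Gamma:=\{z\mid s(z)\in K,\ u\in K^*,\ \langle s(z),u\rangle=0\},\qquad\bar Z:=\{z\in\Gamma\mid v(z)=0\}.$$

**2.7 Theorem** (Error bound for monotone conic complementarity systems) *Let $M$ be positive semidefinite and let $\bar Z\neq\emptyset$. Suppose that for each $i$ one of $K_i,K_i^*$ is a pointed hyperbolicity cone of degree $m_i\ge1$. Let $d\ge\sum(m_i-1)$ be an integer, and define $p$ and $\varphi$ from $d$ as in (1.4). Then*

$$\varphi\big(\operatorname{dist}(z,\bar Z),1+\|z\|\big)\lesssim\|v(z)\|\quad\forall z\in\Gamma.$$

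**Proof** *Step 1: homogenization.* Let $H=(\frac12(M+M^T))^{1/2}$. For any $z,z'$, with $v'=v(z')$ and $s'=s(z')$,

$$(v-v')^T(x-x')=\|H(x-x')\|^2-\langle u-u',s-s'\rangle.\tag{2.6}$$

For $z,z'\in\Gamma$ the right side is a sum of three nonnegative terms:

$$(v-v')^T(x-x')=\|H(x-x')\|^2+\langle u,s'\rangle+\langle u',s\rangle.\tag{2.7}$$

Fix $\bar z=(\bar x,\bar u)\in\bar Z$ and put $\bar s=s(\bar z)$. For $w=(x,u,\tau)$ define

$$Lw:=\big(Mx+\tau q-A^Tu,\ \ H(x-\tau\bar x),\ \ \langle u,\bar s\rangle+\langle\bar u,Ax-\tau b\rangle\big),$$

$$\mathcal C:=\{w\mid Lw=0,\ Ax-\tau b\in K,\ u\in K^*,\ \tau\ge0\}.$$

By (2.6) and (2.7), $z\in\bar Z$ if and only if $(z,1)\in\mathcal C$. Let $\mathcal C_\tau$ be the slice of $\mathcal C$ at height $\tau$, and write $\mathcal C_0=Z_\infty\times\{0\}$. Then $\bar Z+Z_\infty\subset\bar Z$.

*Step 2: estimates.* For $z\in\Gamma$ put

$$\tau=\frac1{1+\|z\|},\qquad w=\tau(z,1),\qquad\delta=\|v(z)\|,$$

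$$\theta=\operatorname{dist}(w,\mathcal C_\tau)=\tau\operatorname{dist}(z,\bar Z),\qquad\eta=\operatorname{dist}(w,\mathcal C),\qquad\kappa=\operatorname{dist}(w,\mathcal C_0).$$

We claim that

$$\eta\le\theta\lesssim\kappa,\qquad\max\{\tau,\eta\}\le\kappa\le1,\qquad\theta\lesssim\frac{\eta\kappa}{\tau+\eta},\tag{2.8}$$

$$\|Lw\|\lesssim\tau\delta+(\tau\delta\theta)^{1/2}+\delta\kappa.\tag{2.9}$$

The first two statements in (2.8) follow from the definitions and from

$$\theta\le\tau\operatorname{dist}(z-\bar z,Z_\infty)\lesssim\kappa.$$

For the third, let $w'$ and $w^0$ be the projections of $w$ on $\mathcal C$ and $\mathcal C_0$. Let $\tau'$ be the height of $w'$, so that $|\tau-\tau'|\le\eta$.

* If $\tau'\le\tau$, then $w'+(\tau-\tau')(\bar z,1)\in\mathcal C_\tau$, and $\theta\lesssim\eta$.
* If $\tau'>\tau$, then $\frac\tau{\tau'}w'+(1-\frac\tau{\tau'})w^0\in\mathcal C_\tau$, and $\theta\le\eta+\eta\kappa/(\tau+\eta)$.

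Since $\tau+\eta\le2\kappa$, both cases give the claim.

For (2.9), apply (2.7) to $z$ and its nearest solution $z'$. As $Hx'=H\bar x$, we obtain $\|H(x-\bar x)\|^2\le\delta\operatorname{dist}(z,\bar Z)$. This bounds the second component of $Lw$, and the first has norm $\tau\delta$.

To bound the third, let $(x^\infty,u^\infty)\in Z_\infty$. By (2.7), $v^T(x-\bar x-\mu x^\infty)\ge0$ for all $\mu\ge0$, so $v^Tx^\infty\le0$. Hence

$$0\le\langle u,\bar s\rangle+\langle\bar u,s\rangle\le v^T(x-\bar x)\le v^T(x-\bar x-x^\infty).$$

The third component is therefore at most $\tau\delta\operatorname{dist}(z-\bar z,Z_\infty)\lesssim\delta\kappa$.

*Step 3: a violating arc.* Suppose the theorem is false. Then for each $\epsilon>0$ some $z\in\Gamma$ satisfies

$$\delta<\epsilon\min\{\theta^{p-1},\theta^{2p-1}/\tau\}.$$

This condition is semialgebraic, so $z$ can be chosen as a semialgebraic function of $\epsilon$. The corresponding $w$ is bounded. By Puiseux's theorem it becomes analytic at $t=0$ when $\epsilon$ is replaced by a suitable positive integer power of $t$ (see [3, 26] for these two facts).

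All of $\tau,\delta,\theta,\eta,\kappa$ are now positive semialgebraic functions of $t$. Put

$$\vartheta=\operatorname{ord}\theta,\quad\chi=\operatorname{ord}\kappa,\quad\sigma=\min\{\operatorname{ord}\tau,\operatorname{ord}\eta\},\quad\nu=\operatorname{ord}\delta,\quad N=\operatorname{ord}(\tau\delta).$$

The choice of $z$ and (2.8) give

$$\nu>(p-1)\vartheta,\qquad N>(2p-1)\vartheta,\tag{2.10}$$

$$0\le\chi\le\vartheta\le\operatorname{ord}\eta\le\vartheta+\sigma-\chi,\qquad\chi\le\sigma.\tag{2.11}$$

By (2.9), $\operatorname{ord}Lw\ge\min\{N,(N+\vartheta)/2,\nu+\chi\}$. The first two entries exceed $p\vartheta$. Therefore

$$\operatorname{ord}Lw>(p-1)\vartheta+\chi,\qquad\text{and}\qquad\operatorname{ord}Lw>p\vartheta\ \text{ if }\chi=\sigma.\tag{2.12}$$

To see the second statement, note that $\chi=\operatorname{ord}\tau$ gives $\nu+\chi=N$, while $\chi=\operatorname{ord}\eta$ gives $\chi=\vartheta$.

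The functions $\tau s_i$ and $\tau u_i$ are arcs in $K_i$ and $K_i^*$. Apply (2.7) to $z=z(t)$ and $z'=z(\mu t)$, with $\mu>0$ fixed. This gives

$$0\le\langle\tau's_i',\tau u_i\rangle\le(\delta+\delta')(\tau+\tau')=O(t^N).$$

Each Taylor coefficient of this inner product of order below $N$ is a polynomial in $\mu$ that vanishes for all $\mu>0$. Hence the pair $\tau s_i,\tau u_i$ satisfies (2.3), for every $i$.

*Step 4: too many singular levels.* Let $J\ge0$ be the least integer with $2^J\chi\ge\sigma$, and let $J=\infty$ if there is none. For $k=0,\dots,d$ define

$$\ell_k:=\begin{cases}2^k\chi,&k<J,\\2^k\chi+2^{k-J}(\vartheta-\chi),&k\ge J.\end{cases}$$

Then $\ell_{k+1}\ge2\ell_k$ and $\ell_k\le p\vartheta$. Moreover $\ell_k<\operatorname{ord}Lw$, by (2.12). Indeed, if $J=0$ then $\chi=\sigma$, and if $J\ge1$ then

$$\ell_k\le p\chi+(p-1)(\vartheta-\chi)=(p-1)\vartheta+\chi.$$

For $k<J$ we have $\operatorname{ord}\kappa\le\ell_k<\sigma\le\operatorname{ord}\tau$. So Lemma 2.4 applies to $\mathcal C_0$, whose equations are $Lw=0$ and $\tau=0$. For $k\ge J$ we have $\ell_k\ge\sigma+\vartheta-\chi\ge\operatorname{ord}\eta$. So Lemma 2.4 applies to $\mathcal C$.

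The arc $\tau$ has no singular level. Hence each of the $d+1$ numbers $\ell_k$ is a singular level of some $\tau s_i$ or $\tau u_i$. Since $d+1>\sum(m_i-1)$, some index $i$ receives at least $m_i$ of them. Proposition 2.6 and $m_i\le d+1$ give

$$N\le(2-2^{1-m_i})p\vartheta\le(2p-1)\vartheta.$$

This contradicts (2.10). ∎

## 3. Global Error Bounds for the Variational Inequality

Throughout this section, each $K_i$ in (1.1) is a hyperbolicity cone of degree $m_i\ge1$ or the dual of one, and $d,p,\varphi$ are given by (1.4).

**3.1 Theorem** (Global error bound) *Let $M$ be positive semidefinite and let $\bar X\ne\emptyset$. There is a $c>0$ such that*

$$\|r(x)\|\ge c\,\varphi\big(\operatorname{dist}(x,\bar X),1+\|x\|\big)\quad\forall x\in R^n.\tag{3.1}$$

*For $d\ge1$ this says, equivalently, that for some $\alpha>0$ and all $x$,*

$$\operatorname{dist}(x,\bar X)\le\alpha(1+\|x\|)\left[\Big(\frac{\|r(x)\|}{1+\|x\|}\Big)^{\frac1{2^{d+1}-1}}+\|r(x)\|^{\frac1{2^d-1}}\right].\tag{3.2}$$

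**Proof** The function $\varphi(D,R)$ is nondecreasing in $D$ and nonincreasing in $R$. It changes by a bounded factor when its arguments do. Put $\Phi(x):=\varphi(\operatorname{dist}(x,\bar X),1+\|x\|)$. Since $\operatorname{dist}(x,\bar X)\lesssim1+\|x\|$,

$$\Phi(x)\lesssim\min\{1,\operatorname{dist}(x,\bar X)\}.\tag{3.3}$$

We first prove that

$$\Phi(y)\lesssim\|v\|\quad\text{whenever }y\in X,\ v\in My+q+N_X(y).\tag{3.4}$$

Fix $x^\circ\in\operatorname{ri}X$. The face of $K_i$ that has $A_ix^\circ-b_i$ in its relative interior contains $A_iX-b_i$. Restrict $x$ to the affine hull of $X$, and replace each $K_i$ by this face, taken in its span. Then factor out lineality spaces and discard cones of degree 0.

In orthonormal coordinates on the affine hull, the map remains monotone and affine, $v$ is replaced by its orthogonal projection, and $1+\|y\|$ changes by a bounded factor. By Lemma 2.3, in proving (3.4) we may thus assume that the cones are as in Theorem 2.7 and that $Ax^\circ-b\in\operatorname{int}K$.

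Under this Slater condition,

$$N_X(y)=\{-A^Tu\mid u\in K^*,\ \langle u,Ay-b\rangle=0\}.$$

So $\bar X$ is the projection of $\bar Z$, and $v=v(z)$ for some $z=(y,u)\in\Gamma$. By (3.3) we may assume $\|v\|\le1$. Monotonicity then gives

$$\|u\|\lesssim\langle u,Ax^\circ-b\rangle=(My+q-v)^T(x^\circ-y)\le(Mx^\circ+q-v)^T(x^\circ-y)\lesssim1+\|y\|.$$

Hence $1+\|z\|\asymp1+\|y\|$. Since $\operatorname{dist}(y,\bar X)\le\operatorname{dist}(z,\bar Z)$, Theorem 2.7 yields (3.4).

Now let $x\in R^n$. If $\|r(x)\|\ge\min\{1,\frac12\operatorname{dist}(x,\bar X)\}$, then (3.1) follows from (3.3). Otherwise $y=y(x)$ satisfies

$$\operatorname{dist}(y,\bar X)\ge\tfrac12\operatorname{dist}(x,\bar X),\qquad1+\|y\|\le2(1+\|x\|).$$

The definition of the projection gives $(I-M)r(x)\in My+q+N_X(y)$. By (3.4), $\Phi(x)\lesssim\Phi(y)\lesssim\|r(x)\|$. Solving each term of (3.1) for the distance gives (3.2). ∎

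A bound with a single exponent follows. For $d=0$, inequality (3.6) below is (1.3).

**3.2 Theorem** (Simplified global error bound) *Under the assumptions of Theorem 3.1, let $\gamma=1/(2^{d+1}-1)$. There is an $\alpha>0$ such that for all $x\in R^n$,*

$$\operatorname{dist}(x,\bar X)\le\alpha(1+\|x\|)\|r(x)\|^\gamma,\tag{3.5}$$

$$\operatorname{dist}(x,\bar X)\le\alpha(1+\|y(x)\|)\big(\|r(x)\|+\|r(x)\|^\gamma\big).\tag{3.6}$$

**Proof** The ratio $\theta=\operatorname{dist}(x,\bar X)/(1+\|x\|)$ is bounded, so $\theta^{2p-1}\lesssim\Phi(x)$. This gives (3.5). If $\|r(x)\|\le1$, then $1+\|x\|\le2(1+\|y(x)\|)$, and (3.6) follows from (3.5). Otherwise use $\operatorname{dist}(x,\bar X)\lesssim1+\|y(x)\|+\|r(x)\|$. ∎

We next show that (3.1) is exact in both of its regimes. The chain of squares in the example is Sturm's [25]. The objective is chosen so that one problem exhibits both terms of $\varphi$.

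**3.3 Theorem** (Sharpness at all scales) *Let finitely many integers $m_i\ge2$ be given, possibly none. There is a solvable problem (1.1), with $M$ symmetric positive semidefinite, whose constraints are three linear inequalities and one matrix inequality of each order $m_i$, and which has the following property. For all $R\ge1$ and $0<\theta\le1$, some $x\in X$ satisfies*

$$1+\|x\|\asymp R,\qquad\operatorname{dist}(x,\bar X)\asymp R\theta,\qquad\|r(x)\|\le2p\,\varphi(R\theta,R),$$

*with constants independent of $R$ and $\theta$.*

**Proof** Split $\{1,\dots,d\}$ into sets $I_i$ of size $m_i-1$. The variables are $x_0,\dots,x_{d+1}$, a scalar $\zeta$, and one $x_{jk}$ for each pair $j<k$ in the same set. The $i$th symmetric matrix is indexed by $\{0\}\cup I_i$. Its entries in positions $(0,0)$, $(0,j)$, $(j,j)$, $(j,k)$ are $x_0$, $x_j$, $x_{j+1}$, $x_{jk}$ respectively.

Let $X$ be the set where these matrices are positive semidefinite and $x_0,x_1,\zeta\ge0$. Let $Mx+q$ be the gradient of

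$$\psi(x):=\zeta+\tfrac12(x_{d+1}-\zeta)^2.$$

On $X$ we have $x_j^2\le x_0x_{j+1}$ for $1\le j\le d$. The minimum of $\psi$ is 0, and $\bar X$ is the nonnegative $x_0$-axis.

Consider the point

$$x_0=R,\qquad x_j=R\theta^{2^{j-1}}\ (j\ge1),\qquad x_{jk}=x_jx_k/R,\qquad\zeta=\max\{R\theta^p-1,0\}.$$

Each matrix is positive semidefinite of rank one, so the point is feasible. Its norm and its distance to $\bar X$ are as stated.

With $\mu=\min\{1,R\theta^p\}$, define the linear function

$$l(x'):=\mu\big(x'_{d+1}-p\theta^{p-1}x_1'+(p-1)\theta^px_0'\big)+(1-\mu)\zeta'.$$

It vanishes at $x$, and we claim that it is nonnegative on $X$. If $x_0'>0$, this follows from $x'_{d+1}/x_0'\ge(x_1'/x_0')^p$ and the tangent inequality for the $p$th power at $\theta$. The case $x_0'=0$ follows by continuity, since increasing $x_0'$ preserves feasibility.

Thus $x=(x-\nabla l)^+$. Since the projection is nonexpansive,

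$$\|r(x)\|\le\|\nabla\psi(x)-\nabla l\|\le2p\,\theta^{p-1}\mu=2p\,\varphi(R\theta,R).\qquad∎$$

Taking $R=1$ and $\theta\to0$ shows that $\gamma$ in (3.5) cannot be increased, even on a bounded set. Taking $\theta=1$ and $R\to\infty$ shows that $1+\|x\|$ cannot be replaced by any $o(\|x\|)$.

Because (3.5) is global, it gives convergence rates with an explicit dependence on the starting point. We illustrate this with the extragradient method

$$y^k=(x^k-\lambda(Mx^k+q))^+,\qquad x^{k+1}=(x^k-\lambda(My^k+q))^+,\tag{3.7}$$

where $\lambda>0$ and $\lambda\|M\|<1$.

**3.4 Theorem** (Global rate of the extragradient method) *Let the assumptions of Theorem 3.1 hold, with $d\ge1$. There is a $\beta$, depending only on the problem and on $\lambda$, such that for all $x^0\in X$ and $k\ge1$,*

$$\operatorname{dist}(x^k,\bar X)\le\beta\,(1+\|x^0\|)^{\frac{2p-1}{2p-2}}\;k^{-\frac1{4p-4}}.$$

**Proof** For every $\bar x\in\bar X$, the standard estimate [6, Section 12.1] is

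$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-(1-\lambda^2\|M\|^2)\|x^k-y^k\|^2.$$

In particular $1+\|x^k\|\lesssim R_0:=1+\|x^0\|$. The vector $x^k-y^k$ is the natural residual for the data $(\lambda M,\lambda q)$, which have the same solution set. By (3.5), the numbers $E_k=\operatorname{dist}(x^k,\bar X)^2$ satisfy

$$E_{k+1}\le E_k-cR_0^{2-4p}E_k^{2p-1},$$

with $c>0$ independent of $x^0$. As long as $E_{k+1}>0$, convexity of $E\mapsto E^{2-2p}$ gives

$$E_{k+1}^{2-2p}\ge E_k^{2-2p}+(2p-2)cR_0^{2-4p}.$$

Summing over the iterations completes the proof. ∎

## 4. Concluding Remarks

For solvable monotone affine problems with constraints in hyperbolicity cones or their duals, Theorems 3.1 and 3.3 determine the worst-case relation between residual, error and norm up to a constant factor. The exponents depend only on $d$. They are not affected by the dimension, the number of linear constraints, asymmetry of $M$, or failure of Slater's condition. For polyhedra we recover the known bounds, and the case $d=0$ of Theorem 3.3 shows that no better relation between these three quantities exists there.

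Two limitations remain. The exponents are worst-case values for the given degrees, and a particular problem may admit better ones. Also, the constant $c$ comes from an argument by contradiction and is not explicit. An estimate of $c$ from the data would turn (3.2) into a computable stopping criterion.
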